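\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\title{Row Exchanges and Sharp Balanced Risk\\for Volume-Sampled Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rhee determined the worst normalized covariance risk of calibrated
volume-sampled ridge regression on balanced signed coordinate replicas,
together with all responses that attain it.
That theorem rests on a strict inequality between two covariance coefficients.
Its original proof separates several parameter ranges and checks more than
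46,000 polynomial coefficients by computer.

We prove the full theorem by hand.
One argument covers all dimensions, replica counts, penalties and budgets in
its range. Two row exchanges express an upper bound for one coefficient as a
reweighting of the other. Convexity of a conditional mean shows that no weight
exceeds one. The only inequalities needed are those of Jensen and
Cauchy--Schwarz.
\end{abstract}

\section{Introduction}\label{sec:introduction}
Suppose that a design repeats each coordinate vector equally often, up to sign.
A ridge fit on a random subset of rows then fluctuates for two reasons.
The number of rows taken from each group is random, and so is the choice of
rows within a group. Which source produces more variance per unit of
full-data loss?

\citet[Theorem~4.1]{rhee2026} answered this question for a determinant law
whose penalty is calibrated to make the fit unbiased.
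Within-group choice contributes a contrast coefficient $\alpha_s$.
Random counts contribute a mean coefficient $\beta_s$ and a cross coefficient
$\tau_s$. If the budget $s$ is at least the dimension and some row is omitted,
then $\alpha_s>\beta_s$ and $\tau_s>0$.
The sharp risk and its maximizers follow quickly from these signs.

The difficulty lies in $\alpha_s>\beta_s$.
The only earlier proof we know is that of \citet[Appendix~B]{rhee2026},
summarized in Table~\ref{tab:cases}.
That paper closes by asking for structural arguments in place of its
certificates. We give one for this theorem.

\begin{table}[ht]
\centering
\caption{Cases in the earlier proof of $\alpha_s>\beta_s$, for $d$ groups of
$n$ rows. The chain \eqref{eq:chain} covers them all.}
\label{tab:cases}
\small
\begin{tabular}{@{}ll@{}}
\toprule
Range & Earlier argument\\
\midrule
$n=2$ & Schur log-concavity \citep{lam2007}\\
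$d=2$ & Reciprocal bound and explicit expansion\\
$d=3$ & Certificate with 342 coefficients\\
$n\ge3$, $d\ge4$, $s\le nd-2$ & Six certificates with 46,489 coefficients in total\\
$s=nd-1$ & Direct evaluation\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Mathematical contributions.}
The theorem is Rhee's. Our contribution is a new proof of its strict
inequality, in two steps.
First we cancel the determinant factors of two groups, which makes their rows
interchangeable. Two transpositions then bound $\beta_s$ by the expectation
that defines $\alpha_s$, with one extra factor inside.
Second, we show that this factor has conditional mean at most one, given the
first group's count. This follows from convexity in the number of rows left
for the other groups. The same convexity gives $\tau_s>0$.

\paragraph{Foundations and related work.}
We take the model, the covariance decomposition and the final deficit identity
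from \citet{rhee2026}. The model builds on fixed-size determinantal processes
\citep{kulesza2012} and volume-sampled regression \citep{derezinski2018}.
Our convexity step uses a known property of elementary symmetric polynomials.
It was conjectured by \citet{derezinski2020} and proved by induction by
\citet{fornace2024}. We include a proof of a few lines.
No result from these papers is assumed below.
Appendix~\ref{app:sources} gives further attributions.

\paragraph{Reading order.}
Section~\ref{sec:calibration} sets up the model and identifies its penalty.
Section~\ref{sec:geometry} states and proves the theorem.
Readers who know the statement will find the new argument in
Sections~\ref{sec:exchange}--\ref{sec:proof}.

\section{Calibration on balanced replicas}\label{sec:calibration}
\subsection{Design, target and sampled fit}
Fix integers $n,d\ge2$, put $m=nd$, and fix $\lambda_0>0$.
The rows of $X\in\mathbb R^{m\times d}$ form $d$ groups of size $n$.
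Row $i$ of group $j$ is $\varepsilon_ie_j^\top$, with $\varepsilon_i=\pm1$.
For a deterministic response $y\in\mathbb R^m$, let
\[
 J_0(y)=\min_w\{\|y-Xw\|^2+\lambda_0\|w\|^2\},
\]
and let $w_0$ be the minimizer.
Let $q_j$ be the average of $\varepsilon_iy_i$ over group $j$.
The \emph{contrasts} in that group are $z_i=\varepsilon_iy_i-q_j$, and their
energy is $E_j=\sum_{i\in j}z_i^2$.
Since $X^\top X=nI$ and $X^\top y=nq$,
\begin{equation}\label{eq:full}
 w_0=\frac{n}{n+\lambda_0}\,q,\qquad
 J_0(y)=\sum_jE_j+b\|q\|^2,\qquad
 b=\frac{n\lambda_0}{n+\lambda_0}.
\end{equation}

For a set $S$ of rows, let $K_j$ count its members in group $j$.
Thus $G_S=X_S^\top X_S=\diag(K_j)$.
Given a budget $s$ and a penalty $R\succ0$, the law and fit are
\[
 \mathbb P(S)\propto\det(G_S+R)\quad(|S|=s),\qquad
 w_S=(G_S+R)^{-1}X_S^\top y_S.
\]
The penalty is \emph{calibrated} if $\E w_S=w_0$ for all $y$.

For a scalar penalty $R=rI$, the weight of $S$ is $\prod_j(r+K_j)$.
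The counts are then exchangeable. Write
\[
 u(k)=\frac1{r+k},\qquad f(k)=\frac{k}{r+k}=1-ru(k),\qquad
 \omega(k)=\frac{k(n-k)}{n(n-1)},
\]
and $\bar u=\E u(K_1)$. If $T_j$ sums the selected contrasts of group $j$, then
\begin{equation}\label{eq:fit}
 (w_S)_j=f(K_j)q_j+u(K_j)T_j.
\end{equation}
Given the count vector $K$, the groups are sampled uniformly and independently.
The contrasts in each group sum to zero. Hence the $T_j$ are conditionally
independent, with
\begin{equation}\label{eq:moments}
 \E[T_j\mid K]=0,\qquad
 \E[T_j^2\mid K]=\Big(\frac{K_j}n-\frac{K_j(K_j-1)}{n(n-1)}\Big)E_j
 =\omega(K_j)E_j.
\end{equation}

\subsection{The calibrated penalty}
The next statement is the balanced case of \citet[Theorem~2.1]{rhee2026}
at the budgets we need. We prove it directly.

\begin{proposition}[Scalar calibration]\label{prop:calibration}
Let $d\le s<m$. Exactly one positive definite penalty is calibrated.
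It has the form $rI$, and
\begin{equation}\label{eq:calibration}
 b=nr\bar u.
\end{equation}
\end{proposition}
\begin{proof}
For $R=rI$, equations \eqref{eq:fit} and \eqref{eq:moments} give
$\E w_S=(1-r\bar u)q$. Since $w_0=(1-b/n)q$, calibration of $rI$ is equivalent
to \eqref{eq:calibration}.
The quantity $r\bar u$ is continuous in $r$ and tends to one as $r\to\infty$.
Because $s\ge d$, some subset meets every group, and its weight is at least one.
Subsets with $K_1=0$ have weight $O(r)$ as $r\downarrow0$.
Hence $r\bar u\le\mathbb P(K_1=0)+r\to0$.
As $0<b/n<1$, some $r>0$ solves \eqref{eq:calibration}.

For uniqueness, write any calibrated penalty as $R=re^{A}$ with $A$ symmetric.
The responses $y=Xv$ show that $\E[(G_S+R)^{-1}R]=(b/n)I$ under its law.
The same identity holds for $rI$. Therefore
\[
 \Phi(t)=\log\sum_{|S|=s}\det(G_S+re^{tA})
 \quad\text{satisfies}\quad
 \Phi'(0)=\Phi'(1)=\frac bn\tr A.
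\]
Expand each determinant in principal minors, in an orthonormal eigenbasis of
$A$ with eigenvalues $a_j$. This gives
$e^{\Phi(t)}=\sum_{J\subseteq[d]}C_J\exp(t\sum_{j\in J}a_j)$.
Every $C_J$ is positive, since all $G_S$ are positive semidefinite and one is
positive definite. So $\Phi''(t)$ is the variance of $\sum_{j\in J}a_j$ under
a law that charges every $J$. It is positive unless $A=0$. Thus $R=rI$.
\end{proof}

\section{Sharp risk at all balanced budgets}\label{sec:geometry}
\subsection{Covariance sectors and the theorem}
Use the calibrated penalty $rI$, which depends on $s$, and define
\begin{gather*}
 \alpha_s=\E[\omega(K_1)u(K_1)^2],\qquad
 \beta_s=\frac{\E(f(K_1)-f(K_2))^2}{2b},\\
 \tau_s=-\frac{\Cov(f(K_1),f(K_2))}{b}.
\end{gather*}
By exchangeability, the vector $(f(K_j))_j$ has covariance
$b\beta_sI-b\tau_s\mathbf1\mathbf1^\top$.
Conditioning \eqref{eq:fit} on $K$ and using \eqref{eq:moments} therefore gives
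\begin{equation}\label{eq:covariance}
 \Sigma_s(y):=\Cov(w_S)
 =\alpha_s\diag(E_j)+b\beta_s\diag(q_j^2)-b\tau_sqq^\top.
\end{equation}

\begin{theorem}[{\citealp[Theorem~4.1]{rhee2026}}]\label{thm:main}
Let $n,d\ge2$, $\lambda_0>0$ and $d\le s<nd$.
Then $\alpha_s>\beta_s$ and $\tau_s>0$.
Given a nonzero query $W\succeq0$, let $c=\max_jW_{jj}$ and
$I_{\max}=\{j:W_{jj}=c\}$. Then
\[
 \sup_{y\ne0}\frac{\tr(W\Sigma_s(y))}{J_0(y)}=\alpha_sc.
\]
A nonzero response attains the supremum if and only if it lies in
\[
 \mathcal E=\{y:q=0,\ E_j=0\text{ for all }j\notin I_{\max}\}.
\]
The space $\mathcal E$ has dimension $(n-1)|I_{\max}|$ and does not depend on $s$.
\end{theorem}

The proof combines Lemmas~\ref{lem:exchange} and~\ref{lem:conditional}.
Both hold for every scalar penalty $r>0$.

\subsection{Two row exchanges}\label{sec:exchange}
We write $\E[F;B]$ for the expectation of $F$ restricted to the event $B$.

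\begin{lemma}[Exchange bound]\label{lem:exchange}
If $2\le s<m$, then
\[
 \frac1{2n}\E\big(u(K_1)-u(K_2)\big)^2
 <\E\Big[\omega(K_1)u(K_1)^2\,\frac{u(K_2)}{r+K_1-1};\ K_1\ge1\Big].
\]
\end{lemma}
\begin{proof}
For a function $F$ of the subset, put $\langle F\rangle=\E[u(K_1)u(K_2)F]$.
This sum gives $S$ a positive weight proportional to $\prod_{j\ge3}(r+K_j)$.
It is therefore invariant under every permutation of the $2n$ rows in the
first two groups.

Fix two distinct rows of group~1 and one row of group~2.
Let $\xi,\xi',\eta$ be their respective inclusion indicators.
We have $u(K_1)-u(K_2)=(K_2-K_1)u(K_1)u(K_2)$.
Symmetry between the two groups, and then within each group, gives
\begin{align*}
 \frac1{2n}\E\big(u(K_1)-u(K_2)\big)^2
 &=\frac1n\big\langle(K_2-K_1)u(K_1)\big\rangle
  =\big\langle(\eta-\xi)u(K_1)\big\rangle\\
 &=\big\langle\eta(1-\xi)u(K_1)\big\rangle
  -\big\langle\xi(1-\eta)u(K_1)\big\rangle.
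\end{align*}
Below, a product containing $\xi$ is evaluated only where $\xi=1$, so that
$K_1\ge1$. For $k\ge1$, define the strictly decreasing function
\[
 \delta(k)=u(k-1)-u(k)=\frac{u(k)}{r+k-1}.
\]
Exchanging the rows of $\xi$ and $\eta$ turns the first term of the last
difference into $\langle\xi(1-\eta)u(K_1-1)\rangle$.
The difference is thus $\langle\xi(1-\eta)\delta(K_1)\rangle$.
Now exchange the rows of $\xi'$ and $\eta$.
This replaces $K_1$ by $K_1-\xi'+\eta$, so
\[
 \big\langle\xi(1-\eta)\delta(K_1)\big\rangle
 =\big\langle\xi(1-\xi')\delta(K_1+\eta)\big\rangle
 <\big\langle\xi(1-\xi')\delta(K_1)\big\rangle.
\]
The inequality is strict because $2\le s<m$ allows a subset with $\xi=\eta=1$
and $\xi'=0$. Finally, $\E[\xi(1-\xi')\mid K]=\omega(K_1)$.
The last bracket is therefore the claimed upper bound.
\end{proof}

\subsection{Convexity in the remaining budget}\label{sec:convexity}
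It remains to control the conditional mean of $u(K_2)$ given $K_1$.
The tool is the following known fact \citep[Theorem~9]{fornace2024}.

\begin{lemma}[Convex coefficient ratios]\label{lem:ratios}
Let $P(x)=\sum_{t=0}^NZ_tx^t$ be a product of $N$ linear factors with positive
coefficients, and put $Z_{N+1}=0$.
Then $\theta_t=(t+1)Z_{t+1}/Z_t$ is a convex sequence on $0\le t\le N$.
\end{lemma}
\begin{proof}
Note that $\theta_t=P^{(t+1)}(0)/P^{(t)}(0)$. Fix $t\le N-2$.
By Rolle's theorem, all zeros of $P^{(t)}$ are real and negative.
So $P^{(t)}$ is a positive multiple of $\prod_{i=1}^{N-t}(1+a_ix)$, with all
$a_i>0$. Put $p_k=\sum_ia_i^k$.
The first three derivatives of this product at zero are
$p_1$, $p_1^2-p_2>0$, and $p_1^3-3p_1p_2+2p_3$. Hence
\[
 \theta_t-2\theta_{t+1}+\theta_{t+2}
 =p_1-2\,\frac{p_1^2-p_2}{p_1}+\frac{p_1^3-3p_1p_2+2p_3}{p_1^2-p_2}
 =\frac{2(p_1p_3-p_2^2)}{p_1(p_1^2-p_2)}.
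\]
This is nonnegative by Cauchy--Schwarz.
\end{proof}

\begin{lemma}[Conditional bound]\label{lem:conditional}
Let $1\le s<m$. On the support of $K_1$, the function
$k\mapsto\E[u(K_2)\mid K_1=k]$ is strictly increasing, and
\begin{equation}\label{eq:conditional}
 \E[u(K_2)\mid K_1=k]\le\frac{\bar u}{r}\big\{r+(k-s/d)_+\big\}.
\end{equation}
\end{lemma}
\begin{proof}
Consider the $N=n(d-1)$ rows outside group~1.
Give a subset of these rows the weight $\prod_{j\ge2}(r+K_j)$.
For $0\le t\le N$, let $Z_t$ be the total weight of the size-$t$ subsets, and
let $\E_t$ be the weighted average over them.
Put $\psi(t)=\E_tu(K_2)$, so that
\[
 \E[u(K_2)\mid K_1=k]=\psi(s-k).
\]

We first show that $\psi$ is convex and strictly decreasing.
Lemma~\ref{lem:ratios} applies to
\[
 \sum_tZ_tx^t=\Big[\sum_{k=0}^n\binom nk(r+k)x^k\Big]^{d-1}
 =\big[(1+x)^{n-1}\{r+(r+n)x\}\big]^{d-1}.
\]
Adding a row of group $j$ to a subset multiplies its weight by $1+u(K_j)$.
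Each subset of size $t+1$ arises from $t+1$ such additions.
Since $(n-k)u(k)=(n+r)u(k)-1$, we obtain
\[
 \theta_t=\E_t\sum_{j\ge2}(n-K_j)\{1+u(K_j)\}
 =N-t+(d-1)\{(n+r)\psi(t)-1\}.
\]
Thus $\psi$ is convex. Its last increment is negative, because
$\psi(N-1)>1/(r+n)=\psi(N)$. By convexity, all its increments are negative.
This proves the monotonicity claim.

Extend $\psi$ to $[0,N]$ by linear interpolation.
Put $t_*=\E(s-K_1)=s-s/d$, and note that $t_*\ge s/d$.
Jensen's inequality, applied to $\psi$ and to $u$, gives
\[
 \bar u=\E\psi(s-K_1)\ge\psi(t_*),\qquad
 \bar u=\E u(K_1)\ge\frac1{r+s/d}\ge\frac1{r+t_*}.
\]
Since $\psi(0)=1/r$, these bounds say that
\[
 \psi(t)\le\frac{\bar u}r(r+t_*-t)
\]
holds at $t=t_*$ and at $t=0$. By convexity it holds on all of $[0,t_*]$.
For $t\ge t_*$, monotonicity gives $\psi(t)\le\psi(t_*)\le\bar u$.
Taking $t=s-k$ proves \eqref{eq:conditional}.
\end{proof}

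\subsection{Strict signs and complete equality}\label{sec:proof}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Because $s\ge d$, every $k\ge1$ has $(k-s/d)_+\le k-1$.
Use $f=1-ru$ and $b=nr\bar u$, then Lemma~\ref{lem:exchange}, and then
\eqref{eq:conditional}:
\begin{equation}\label{eq:chain}
\begin{aligned}
 \beta_s
 &=\frac r{\bar u}\cdot\frac1{2n}\E\big(u(K_1)-u(K_2)\big)^2\\
 &<\E\Big[\omega(K_1)u(K_1)^2\cdot
   \frac{r\,\E[u(K_2)\mid K_1]}{\bar u\,(r+K_1-1)};\ K_1\ge1\Big]\\
 &\le\E[\omega(K_1)u(K_1)^2]=\alpha_s.
\end{aligned}
\end{equation}

Next put $v(k)=\E[u(K_2)\mid K_1=k]$, and let $K_1'$ be an independent copy
of $K_1$. Then
\[
 b\tau_s=-r^2\Cov(u(K_1),v(K_1))
 =-\frac{r^2}2\E\big[\{u(K_1)-u(K_1')\}\{v(K_1)-v(K_1')\}\big].
\]
Here $u$ strictly decreases, while $v$ strictly increases by
Lemma~\ref{lem:conditional}. The count $K_1$ is not constant, since $0<s<m$
and every size-$s$ subset has positive probability. Hence $\tau_s>0$.

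Finally, $c>0$ because $W$ is nonzero and positive semidefinite.
Equations \eqref{eq:full} and \eqref{eq:covariance} give
\begin{align*}
 \alpha_scJ_0(y)-\tr(W\Sigma_s(y))
 ={}&\alpha_s\sum_j(c-W_{jj})E_j\\
 &+b\sum_j(\alpha_sc-\beta_sW_{jj})q_j^2+b\tau_sq^\top Wq.
\end{align*}
We have $\alpha_s>\beta_s\ge0$, so
$\alpha_sc-\beta_sW_{jj}\ge(\alpha_s-\beta_s)c>0$.
All three terms are therefore nonnegative.
Their sum is zero exactly when $q=0$ and $E_j=0$ for all $j\notin I_{\max}$.
These conditions define $\mathcal E$ and do not involve $s$.
Each group in $I_{\max}$ contributes $n-1\ge1$ contrast dimensions.
In particular $\mathcal E\ne\{0\}$, so the bound $\alpha_sc$ is attained.
\end{proof}

As an illustration, take $n=d=s=2$ and $\lambda_0=12/5$, so that $r=1$.
The count $K_1$ equals $0,1,2$ with probabilities $3/22,16/22,3/22$, and
$\bar u=6/11$. The chain \eqref{eq:chain} reads $1/18<1/12\le1/11$.

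\subsection{Budgets below the dimension}
In \eqref{eq:chain}, the hypothesis $s\ge d$ is needed in full only for the
last inequality. It cannot be weakened for any $n$ and $d$.
Let $1\le s<d$. Each $r>0$ is calibrated for the target determined by
$b=nr\bar u$. As $r\downarrow0$, the law becomes uniform on subsets with at
most one row per group. Consequently
\[
 b\to\frac{n(d-s)}d,\qquad
 \frac12\E(f(K_1)-f(K_2))^2\to\frac{s(d-s)}{d(d-1)},\qquad
 \alpha_s\to\frac s{nd}.
\]
Thus $\beta_s/\alpha_s\to d/(d-1)>1$.
\citet[Section~4.3]{rhee2026} found this reversal for $(n,d,s)=(2,3,2)$ and
located its exact threshold there.

\section{Scope and open questions}
We have proved the balanced theorem on its whole domain, including both strict
signs and all equality cases. The argument replaces the sign certificates and
the Schur-function input of the original proof.
It does not address the other theorems of \citet{rhee2026}.
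In particular, the three-deletion result for equiangular tight frames has a
separate certificate.

Two questions remain. Is there an exchange argument for those frames?
What ordering of the sectors holds when the groups have unequal sizes?
Cancelling two determinant factors still makes their rows interchangeable in
that setting, but the counts are no longer exchangeable.

\section*{AI use statement}
An AI system developed the proof and wrote this paper.
No step depends on machine computation.

\appendix
\section{Source relations}\label{app:sources}
\paragraph{Model and reduction.}
The notation, formula \eqref{eq:covariance} and the closing deficit identity
follow \citet[Section~4.1]{rhee2026}.
That paper also uses the factored generating polynomial in
Lemma~\ref{lem:conditional}. It deduces $\tau_s>0$ from a monotone conditional
mean and an independent copy, as we do.
Our uniqueness argument uses strict convexity of a log-partition function
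\citep{wainwright2008}, which also underlies Rhee's general calibration theorem.

\paragraph{Coefficient ratios.}
The ratio in Lemma~\ref{lem:ratios} is the expected error of determinantal
column subset selection. Its convexity was conjectured
\citep{derezinski2020} and proved \citep{fornace2024} in that setting.
Differentiating to reach the lowest coefficients is the classical route to
Newton's inequalities; see \citet{niculescu2000}.
\citet{rosset1989} and \citet{hillion2016} give related inequalities among four
consecutive coefficients.

\paragraph{Exchanges and negative dependence.}
Rewriting an expectation through a weight-preserving transposition is the basic
device of exchangeable pairs \citep{stein1986}.
The non-strict monotonicity in Lemma~\ref{lem:conditional} is an instance of the
principle of \citet{efron1965}.
The non-strict sign $\tau_s\ge0$ is an instance of negative association under a
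fixed sum \citep{joagdev1983}.

\end{document}
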